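# MINIMAX REGRET OF DYNAMIC TREATMENT REGIMES WITH SPARSE LINEAR TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

Penalized A-learning estimates a dynamic treatment regime (DTR) by one Lasso regression per stage. Suppose there are $n$ patients, $J$ bounded features whose Gram matrix has eigenvalues bounded away from zero, $s$ active features per stage and a margin exponent $\alpha>0$. The known regret bound is then $(s\log J/n)^{(1+\alpha)/(2+\alpha)}$. We show that this is not the optimal rate for any $\alpha>0$. For randomized trials with any fixed number of stages, in the range $s^2\log J\lesssim n$ with $J$ polynomially larger than $s^2$, the minimax regret is, up to constants,

$$\min\Big\{\Big(\frac{s^2\log J}{n}\Big)^{\frac{1+\alpha}{2}},\ \Big(\frac{s\log J}{n}\Big)^{\frac{2+2\alpha}{4+\alpha}}\Big\}.$$

In the standard case $\alpha=1$, the exponent $2/3$ improves to $4/5$. We prove that penalized A-learning itself misses this rate. For $\alpha<2$ the rate is attained by adding one pass over the data, in which a patient is upweighted if the current decision or any earlier one was close. A local value search attains it for every $\alpha$, and allows tied treatments at a logarithmic cost.

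*Key words and phrases.* A-learning, backward induction, margin condition, minimax lower bound, variable selection.

## 1. Introduction

A patient with a chronic illness is treated repeatedly, and the best treatment at each visit may depend on everything recorded so far. A dynamic treatment regime (DTR) specifies that dependence. When a DTR is estimated from a trial, its quality is measured by its regret, the expected outcome that is lost by following it instead of the best regime.

Indirect methods, such as Q-learning (Murphy (2005)) and A-learning (Murphy (2003), Robins (2004), Blatt, Murphy and Zhu (2004)), fit regressions and act on the fitted values. Direct methods maximize an estimate of the expected outcome (Zhao et al. (2015)). For high-dimensional covariates, sparse indirect methods were analyzed by Qian and Murphy (2011), Shi et al. (2018) and Oh, Qian and Cheung (2022). The last paper allows any number of stages and treatments. Its conditions include bounded features, a lower bound on the eigenvalues of their Gram matrix, a margin condition and sparsity $s\lesssim\sqrt{n/\log J}$. For correctly specified treatment effects and $\log n\lesssim\log J$, its regret bound has order

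$$(s\log J/n)^{(1+\alpha)/(2+\alpha)}.\tag{1.1}$$

The same exponent is familiar in classification (Tsybakov (2004), Abramovich, Grinshtein and Levy (2021)). A second bound, $(s^2\log J/n)^{(1+\alpha)/2}$, follows from the $l_1$ error of the Lasso. Bounds of this kind are used for sparse contextual bandits (Bastani and Bayati (2020), Li, Yang and Narisetty (2021)). Fast rates in $n$ for multistage regret were studied by Hu, Kallus and Uehara (2021) and Wang, Blanchet and Glynn (2026). Feng, Ning and Zhao (2022) found minimax rates for estimating a sparse decision boundary in a different model.

We ask what the best possible regret is under the design, sparsity and margin conditions of Oh, Qian and Cheung. A natural guess is the smaller of the two known bounds. This guess is right for the Lasso, but the minimax regret is smaller once $s$ exceeds $(n/\log J)^{\alpha/(4+2\alpha)}$. In that range it has order

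$$(s\log J/n)^{(2+2\alpha)/(4+\alpha)}.\tag{1.2}$$

To our knowledge, neither the upper bound nor the lower bound in (1.2) was known, even for one stage.

The exponent has a simple explanation. The Lasso places the true coefficients in an $l_1$ ball of radius $\rho\asymp s\sqrt{\log J/n}$. Describing that ball to accuracy $h$ takes about $\rho^2h^{-2}\log J$ bits. The patients whose treatment effect has size $h$ supply about $nh^{2+\alpha}$ bits, and treating them wrongly costs $h^{1+\alpha}$. Equating the two counts gives (1.2). Our lower bound shows that the remaining patients can be nearly useless for locating the coefficients within the ball, although they make the Gram matrix nonsingular.

Several tools are borrowed.

- Our first method uses the exponentiated gradient update of Kivinen and Warmuth (1997). Weights inverse to a fitted margin were used for noisy halfspaces by Chen et al. (2020) and Chandrasekaran et al. (2024). We carry such weights forward across stages in order to control the pseudo-outcomes.
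- Our second method follows the hybrid classifiers of Audibert and Tsybakov (2007), who obtained the rate $n^{-(1+\alpha)/(2+\alpha+\varrho)}$ for regression classes with sup-norm entropy exponent $\varrho$. It also uses Maurey's sampling argument (Pisier (1981)) and a form of abstention (Bousquet and Zhivotovskiy (2021)).
- The lower bound combines a sparse mixture, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017), with the discrepancy theorem of Spencer (1985).

Section 2 describes the setting and the first method, whose error bound is given in Section 3. Section 4 treats the second method. Section 5 contains the lower bounds, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. Boundary-weighted A-learning

We observe $n$ independent copies of $(O_1,A_1,\dots,O_T,A_T,O_{T+1})$ from a sequentially randomized trial. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$. Treatment $A_t$ is drawn from a finite set $\mathcal A_t$ with known probabilities $p_t(a|H_t)\ge1/S$, where $2\le|\mathcal A_t|\le S$. The total outcome $Y$ is a known function of the trajectory. A DTR $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$ assigns $A_t=\pi_t(H_t)$ and has value $V(\boldsymbol\pi)=E_{\boldsymbol\pi}Y$. Define

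$$Q_T^o=E[Y|H_T,A_T],\qquad Q_t^o=E\big[\max_aQ^o_{t+1}(H_{t+1},a)\,\big|\,H_t,A_t\big],\qquad U_t^o=Q_t^o-E[Q_t^o|H_t].$$

An optimal DTR $\boldsymbol\pi^o$ maximizes the treatment effect $U_t^o(H_t,\cdot)$ at each stage.

We model $U_t^o$ by $\Phi_t^{\mathsf T}\theta_t$, where $\Phi_t=\Phi_t(H_t,A_t)\in\mathbb R^J$ is a known feature vector with $E[\Phi_t|H_t]=0$. The main effects are left unrestricted. The *greedy regime* of $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$ maximizes $\Phi_t(H_t,a)^{\mathsf T}\theta_t$ over $a$, breaking ties in a fixed order. The A-learning pseudo-outcome is

$$\tilde Y_t(\boldsymbol\theta)=Y+\sum_{l>t}\Big\{\max_a\Phi_l(H_l,a)^{\mathsf T}\theta_l-\Phi_l^{\mathsf T}\theta_l\Big\}.$$

For a vector $f$ indexed by treatments, $\operatorname{gap}(f)$ is its largest entry minus its second largest, counting multiplicity. Let $\mathcal V$ consist of the $2J$ signed coordinate vectors of $\mathbb R^J$.

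Split the sample into folds $0,\dots,T$ of size $n_0=\lfloor n/(T+1)\rfloor$, and let $\mathbb P_k$ denote the average over fold $k$. The algorithm below uses the first two folds and tuning parameters $\lambda,\rho,h,\nu>0$.

1. *Pilot.* For $t=T,\dots,1$, compute
$$\tilde\theta_t\in\arg\min_{\theta}\ \mathbb P_0\{\tilde Y_t(\tilde{\boldsymbol\theta})-\Phi_t^{\mathsf T}\theta\}^2+\lambda\|\theta\|_1 .$$

2. *Weighted pass.* Let $\mu_1,\dots,\mu_T$ start as uniform distributions on $\mathcal V$. For each patient of fold 1 in turn:

   (a) record the iterate $\boldsymbol\theta$ with $\theta_t=\tilde\theta_t+\rho\sum_{v}\mu_t(v)v$;

   (b) compute, for every $t$,
$$\hat\Delta_t=\operatorname{gap}\{\Phi_t(H_t,\cdot)^{\mathsf T}\theta_t\},\qquad w_t=\frac1{h+\min_{l\le t}\hat\Delta_l},\qquad g_t=w_t\{\Phi_t^{\mathsf T}\theta_t-\tilde Y_t(\boldsymbol\theta)\}\Phi_t;$$

   (c) multiply each $\mu_t(v)$ by $\exp(-\nu g_t^{\mathsf T}v)$ and renormalize.

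3. Choose one of the $n_0$ recorded iterates uniformly at random, and return its greedy regime $\hat{\boldsymbol\pi}^W$.

Step 1 is the penalized A-learning of Oh, Qian and Cheung (2022) without main-effect terms. We denote its greedy regime by $\tilde{\boldsymbol\pi}$. For fixed $T$ and $S$, Step 2 takes $O(nJ)$ operations.

## 3. Generalization error bounds for boundary-weighted A-learning

### 3.1. Value and stagewise regret

Let $R_t(\pi_t)=E\{\max_aU_t^o(H_t,a)-U_t^o(H_t,\pi_t(H_t))\}$, where $H_t$ has its distribution in the trial. Let $Q_t^{\boldsymbol\pi}(H_t,a)$ be the mean outcome when $a$ is given at stage $t$ and $\boldsymbol\pi$ is followed afterwards.

**LEMMA 1.** *For every DTR $\boldsymbol\pi$,*

$$R_1(\pi_1)\le V(\boldsymbol\pi^o)-V(\boldsymbol\pi)\le\sum_tS^{t-1}R_t(\pi_t),\qquad E\max_a|Q_t^o-Q_t^{\boldsymbol\pi}|(H_t,a)\le\sum_{l>t}S^{l-t}R_l(\pi_l).$$

**PROOF.** By telescoping the Bellman equations, as in Murphy (2005), $V(\boldsymbol\pi^o)-V(\boldsymbol\pi)$ is the expectation under $\boldsymbol\pi$ of $\sum_l\{\max_aU_l^o(H_l,a)-U^o_l(H_l,\pi_l(H_l))\}$. Likewise, $Q_t^o-Q_t^{\boldsymbol\pi}$ is the conditional expectation of the terms with $l>t$. All terms are nonnegative. Replacing a prescribed treatment by a randomized one costs a factor of at most $S$ per stage. □

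### 3.2. Rate of the estimated DTR

Write

$$L=\log J,\qquad \lambda_0=\sqrt{L/n},\qquad \kappa=sL/n,\qquad r_n=\min\{s\lambda_0,\ \kappa^{2/(4+\alpha)}\}.$$

We use the following assumptions at every stage, with fixed positive $\tau,C_0,\alpha,\gamma$.

(A1) $0\le Y\le1$.

(A2) $\|\Phi_t\|_\infty\le1$ and $E[\Phi_t\Phi_t^{\mathsf T}]\succeq\tau I$.

(A3) Some $\theta_t^o$ with at most $s\ge1$ nonzero entries satisfies $\sup|U_t^o-\Phi_t^{\mathsf T}\theta_t^o|\le\sqrt\kappa$.

(A4) $\Delta_t=\operatorname{gap}\{U_t^o(H_t,\cdot)\}$ satisfies $P(\Delta_t\le x)\le C_0x^\alpha$ for all $x>0$.

(A5) $J\ge\max\{3,s^2n^\gamma\}$ and $s^2L\le c_0n$.

Assumption (A4) excludes ties for the best treatment. Let $\Delta_t^+$ be the maximum of $U_t^o(H_t,\cdot)$ minus its largest strictly smaller value, with $\Delta_t^+=\infty$ if there is none. The margin condition of Oh, Qian and Cheung (2022) is the weaker assumption

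(A4′) $P(\Delta_t^+\le x)\le C_0x^\alpha$ for all $x>0$.

Throughout, $c,C$, their numbered versions and the constants in $\asymp$ depend only on $(T,S,\tau,C_0,\alpha,\gamma)$. The constant $c_0$ in (A5) is taken sufficiently small. Then $n$ and $J$ are large, $\log n\le L/\gamma$, and $n^{-1/2}\le\sqrt\kappa\le r_n\le1$.

**LEMMA 2.** *Assume* (A1)–(A3) *and* (A5). *There are $C_1,C_2\ge1$ such that, with $\lambda=C_1\lambda_0$ and $\rho=C_2s\lambda_0$, the event*

$$\mathcal E=\big\{\|\tilde\theta_t-\theta_t^o\|_1\le\rho\ \text{ for all }t\big\}$$

*has probability at least $1-n^{-(1+\alpha)}$. Moreover, $\rho\le1$.*

This is a version of the $l_1$ bound of Oh, Qian and Cheung (2022). Because our assumptions differ, we prove it in Appendix A. Both of our methods use these values of $\lambda$ and $\rho$.

**THEOREM 1.** *Assume* (A1)–(A3) *and* (A5).

(a) *Under* (A4′), $E\{V(\boldsymbol\pi^o)-V(\tilde{\boldsymbol\pi})\}\le C(s\lambda_0)^{1+\alpha}$.

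(b) *Assume* (A4), *and let $h=\kappa^{2/(4+\min\{\alpha,2\})}$ and $\nu=c_1h^3/\rho$ for a suitable constant $c_1$. Then*

$$E\{V(\boldsymbol\pi^o)-V(\hat{\boldsymbol\pi}^W)\}\le\begin{cases}C\,(s\log J/n)^{(2+2\alpha)/(4+\alpha)},&\alpha<2,\\ C\,s\log J/n,&\alpha>2.\end{cases}$$

**REMARKS.**

1. Part (a) is the standard consequence of the $l_1$ bound. Part (b) improves the exponent of (1.1) in both cases. For $\alpha<2$, using whichever regime has the smaller bound gives regret at most $Cr_n^{1+\alpha}$.

2. The minimum over $l\le t$ in $w_t$ is what handles several stages. The stage-$l$ pseudo-outcome contains the fitting errors of all later stages. The later regressions must therefore be especially accurate for patients whose stage-$l$ decision was close, even when their later decisions are easy.

3. An approximation error $\eta$ in the supremum norm is covered by replacing $s$ with $s+\lceil n\eta^2/L\rceil$, as long as (A5) still holds. For $\alpha<2$ the bound becomes $C(\eta^2+sL/n)^{(2+2\alpha)/(4+\alpha)}$.

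## 4. Local value search

The second method covers all $\alpha$ and allows ties. It searches near the pilot, over the sets

$$\mathcal N_t=\Big\{\tilde\theta_t+\frac\rho m\sum_{i=1}^mv_i:\ v_1,\dots,v_m\in\mathcal V\Big\}.$$

Where treatments are tied, disagreements between candidates add noise to their comparison but no signal. We therefore score each candidate through a set of treatments, with a small bonus for larger sets. For $f\in\mathbb R^{\mathcal A_t}$ and nonempty $B\subset\mathcal A_t$, let

$$G(f,B)=\frac1{|B|}\sum_{a\in B}f(a)+h|B|.$$

Let $B_\theta=B_\theta(H_t)$ maximize $G(\Phi_t(H_t,\cdot)^{\mathsf T}\theta,B)$, with ties broken in a fixed order. For $t=T,\dots,1$:

1. Form the vector $\Gamma_t$ with entries
$$\Gamma_t(a)=Y\,\frac{1\{A_t=a\}}{p_t(a|H_t)}\prod_{l>t}\frac{1\{A_l=\hat\pi^S_l(H_l)\}}{p_l(A_l|H_l)}.$$

2. Compute $\hat\theta_t\in\arg\max_{\theta\in\mathcal N_t}\mathbb P_t\,G(\Gamma_t,B_\theta)$.

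3. Let $\hat\pi_t^S$ be the greedy rule of $\hat\theta_t$.

**THEOREM 2.** *Assume* (A1)–(A3) *and* (A5). *Assume either* (A4), *with $\zeta=1$, or* (A4′), *with $\zeta=\log n$. Suppose that $h_0=(\zeta\kappa^2)^{1/(4+\alpha)}\le s\lambda_0$, and take $h=4h_0$ and $m=\lceil(1+64\alpha)\zeta\rho^2/h^2\rceil$. Then*

$$E\{V(\boldsymbol\pi^o)-V(\hat{\boldsymbol\pi}^S)\}\le C\,\zeta^{(1+\alpha)/(4+\alpha)}\,(s\log J/n)^{(2+2\alpha)/(4+\alpha)}.$$

If $h_0>s\lambda_0$, the pilot already satisfies this bound by Theorem 1(a). The search examines up to $(2J)^m$ candidates per stage, so in general it does not run in polynomial time.

## 5. Lower bounds

Consider the design in which $\mathcal A_t=\{-1,1\}$, $p_t\equiv1/2$, $O_t\in[-1,1]^J$ and $\Phi_t=A_tO_t$ for $t\le T$, with $O_{T+1}=Y$. Let $\mathcal P$ be the set of distributions with this design that satisfy (A1)–(A4). In this section we assume (A5), $s\ge2$, $\tau\le1/2$ and $C_0\ge(8T)^\alpha$.

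### 5.1. Arbitrary estimators

**THEOREM 3.** *Every estimated DTR $\hat{\boldsymbol\pi}$, linear or not and possibly computed with auxiliary randomness, satisfies*

$$\sup_{P\in\mathcal P}E\{V(\boldsymbol\pi^o)-V(\hat{\boldsymbol\pi})\}\ge c\,r_n^{1+\alpha}.$$

*This holds even if the treatment effects are exactly linear and the distribution of the covariates is known.*

**COROLLARY 1.** *For every fixed $T\ge1$ and $\alpha>0$,*

$$\inf_{\hat{\boldsymbol\pi}}\sup_{P\in\mathcal P}E\{V(\boldsymbol\pi^o)-V(\hat{\boldsymbol\pi})\}\asymp\min\Big\{\Big(\frac{s^2\log J}{n}\Big)^{\frac{1+\alpha}{2}},\Big(\frac{s\log J}{n}\Big)^{\frac{2+2\alpha}{4+\alpha}}\Big\}.$$

*If* (A4) *is relaxed to* (A4′), *the same holds up to a factor $(\log n)^{(1+\alpha)/(4+\alpha)}$.*

**PROOF.** Combine Theorems 1(a), 2 and 3. □

### 5.2. Penalized A-learning

The gap between (1.1) and (1.2) cannot be closed by a better analysis of the Lasso. Let $T=1$, write $X=O_1$ and $A=A_1$, and let $\mathbb P_n$ average over all patients. Let $\hat\pi_\lambda$ be the greedy rule of any minimizer of

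$$\mathbb P_n(Y-\beta_0-X^{\mathsf T}\beta-AX^{\mathsf T}\theta)^2+\lambda(\|\beta\|_1+\|\theta\|_1).\tag{5.1}$$

**THEOREM 4.** *There is $P\in\mathcal P$ under which, with probability at least $1-1/J$, simultaneously for all $\lambda\ge20\lambda_0$,*

$$V(\pi^o)-V(\hat\pi_\lambda)\ge c\min\Big\{\Big(\frac{s^2\log J}{n}\Big)^{\frac{1+\alpha}{2}},\Big(\frac{s\log J}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.$$

The smaller of the two known bounds is thus sharp for the Lasso at the penalty levels used in its theory. Table 1 compares the rates.

TABLE 1. *Exponent $e$ in the regret $(\log J/n)^e$, for $\alpha=1$ and $s=(n/\log J)^a$. Larger is better.*

| Sparsity | Bound (1.1) | Lasso, worst case | Minimax |
|---|---|---|---|
| $0<a\le1/6$ | $2(1-a)/3$ | $1-2a$ | $1-2a$ |
| $1/6<a\le1/4$ | $2(1-a)/3$ | $1-2a$ | $4(1-a)/5$ |
| $1/4<a<1/2$ | $2(1-a)/3$ | $2(1-a)/3$ | $4(1-a)/5$ |

## 6. Conclusion

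We have determined the minimax regret for DTRs with sparse linear treatment effects, bounded features and a margin condition. An estimator with the optimal prediction rate can be suboptimal for treatment decisions, because its errors can concentrate on the few patients whose decisions are close. For $\alpha<2$, one reweighted pass after penalized A-learning removes this loss, for any fixed number of stages and treatments.

The results assume bounded outcomes and known randomization probabilities. The tuning parameters depend on $s$, $\alpha$ and the constants in the assumptions. We have not optimized the dependence on $T$ or studied finite-sample performance numerically. The ranges $J\le s^2$ and $s^2\log J\gg n$ are not covered. We also do not know whether (1.2) is attainable in polynomial time when $\alpha\ge2$ or when treatments are tied.

## APPENDIX A: PROOF OF LEMMA 2

We first record notation and facts that are also used later. For a parameter $\boldsymbol\theta$, put

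$$\delta_t=\theta_t-\theta_t^o,\qquad d_t=\Phi_t^{\mathsf T}\delta_t,\qquad D_t=\max_a|\Phi_t(H_t,a)^{\mathsf T}\delta_t|.$$

Since $p_t\ge1/S$,

$$D_t^2\le\sum_a\{\Phi_t(H_t,a)^{\mathsf T}\delta_t\}^2\le S\,E[d_t^2|H_t].\tag{A.1}$$

Let $Y_t^o=Y+\sum_{l>t}\{\max_aU_l^o(H_l,a)-U_l^o\}$ and $\varepsilon_t=Y_t^o-U_t^o$. Backward induction gives $E[Y_t^o|H_t,A_t]=Q_t^o$. Hence $E[\varepsilon_t|H_t,A_t]$ depends on $H_t$ only, and

$$E[\varepsilon_t\Phi_t|H_t]=0,\qquad|\varepsilon_t|\le T+1.\tag{A.2}$$

Define $b_t$ by $\tilde Y_t(\boldsymbol\theta)=\Phi_t^{\mathsf T}\theta_t^o+\varepsilon_t+b_t$. By (A3), $|b_t|\le\sqrt\kappa+2\sum_{l>t}(D_l+\sqrt\kappa)$, so

$$b_t^2\le C\Big(\kappa+\sum_{l>t}D_l^2\Big).\tag{A.3}$$

Take $C_1$ large. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-(1+\alpha)}$, every entry of

$$\mathbb P_0\,\varepsilon_t\Phi_t,\qquad(\mathbb P_0-E)\Phi_t\Phi_t^{\mathsf T},\qquad(\mathbb P_0-E)\sum_a\Phi_t(H_t,a)\Phi_t(H_t,a)^{\mathsf T}$$

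is at most $\lambda/4$ in absolute value, for all $t$. We work on this event with $\boldsymbol\theta=\tilde{\boldsymbol\theta}$.

Let $I$ be the support of $\theta_t^o$. Compare the Lasso objective at $\tilde\theta_t$ and at $\theta_t^o$, and use $2b_td_t\le2b_t^2+d_t^2/2$. This gives

$$\tfrac12\mathbb P_0d_t^2+\tfrac\lambda2\|\delta_t\|_1\le2\mathbb P_0b_t^2+2\lambda\|\delta_{t,I}\|_1 .$$

We have $Ed_t^2\le\mathbb P_0d_t^2+\lambda\|\delta_t\|_1^2/4$, and $s\lambda\le\tau/16$ for small $c_0$. By (A2),

$$\|\delta_{t,I}\|_1\le(sEd_t^2/\tau)^{1/2}\le(s\,\mathbb P_0d_t^2/\tau)^{1/2}+\|\delta_t\|_1/8 .$$

Combining the last two displays yields

$$\mathbb P_0d_t^2+\lambda\|\delta_t\|_1\le8\mathbb P_0b_t^2+16s\lambda^2/\tau.\tag{A.4}$$

We show by backward induction that the left side of (A.4) is at most $C\kappa$. If this holds at stage $l$, then $\|\delta_l\|_1\le Cs\lambda_0$. By (A.1),

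$$\mathbb P_0D_l^2\le S\,\mathbb P_0d_l^2+(S+1)\lambda\|\delta_l\|_1^2/4\le C\kappa(1+s\lambda_0)\le C\kappa .$$

Now (A.3) and (A.4) give the claim at stage $t$ once it holds at all later stages. Thus $\|\delta_t\|_1\le C_2s\lambda_0$ for every $t$. The constant $C_2$ does not grow when $c_0$ is decreased, so we may also arrange that $\rho\le1$. □

## APPENDIX B: PROOF OF THEOREM 1

The regret is at most one, so the complement of $\mathcal E$ contributes at most $n^{-(1+\alpha)}$. This is smaller than each stated bound. We condition on fold 0 and assume that $\mathcal E$ holds.

For (a), the fitted effects are uniformly within $\rho+\sqrt\kappa\le2\rho$ of $U_t^o$. The greedy treatment therefore loses at most $4\rho$, and it loses nothing if $\Delta_t^+>4\rho$. Hence $R_t(\tilde\pi_t)\le C_0(4\rho)^{1+\alpha}$, and Lemma 1 applies.

For (b), let $\bar E$ denote the expectation of a quantity evaluated at the $i$th iterate and the $i$th patient, averaged over $i\le n_0$. Each iterate is independent of the patient at which it is evaluated. Put

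$$e_t=\bar E[w_td_t^2],\qquad e=\sum_te_t,\qquad W=\bar E\,w_T^2.$$

These quantities are finite. The weight $w_t$ is a function of $H_t$ and the iterate, and $w_1\le\dots\le w_T$. Also $h\ge\sqrt\kappa$. We bound $e$ in terms of $W$, then $W$ in terms of $e$, and finally the regret in terms of $e$.

*Step 1.* Hoeffding's lemma gives

$$\log\sum_v\mu_t(v)\exp(-\nu g_t^{\mathsf T}v)\le-\nu\sum_v\mu_t(v)g_t^{\mathsf T}v+\nu^2\|g_t\|_\infty^2/2 .$$

Summed over patients, the left side telescopes to a quantity that is at least $-\log(2J)-\nu\min_v\sum_ig_{t,i}^{\mathsf T}v$. On $\mathcal E$, the vector $(\theta_t^o-\tilde\theta_t)/\rho$ lies in the convex hull of $\mathcal V$. Therefore

$$\bar E[g_t^{\mathsf T}\delta_t]\le\frac{\rho\log(2J)}{\nu n_0}+\frac{\rho\nu}2\bar E\|g_t\|_\infty^2 .$$

Since $\|\delta_l\|_1\le2\rho\le2$, all fitted effects are bounded by 4, and so $\|g_t\|_\infty\le Cw_T$. Put $\beta=\rho\nu$. Because $\rho^2L/n=C_2^2\kappa^2$, the right side is at most $C(\kappa^2/\beta+\beta W)$.

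On the other hand, $g_t^{\mathsf T}\delta_t=w_td_t(d_t-\varepsilon_t-b_t)$. The term containing $\varepsilon_t$ has mean zero by (A.2), and $d_t(d_t-b_t)\ge(d_t^2-b_t^2)/2$. By (A.3), the monotonicity of the weights and (A.1),

$$\bar E[w_tb_t^2]\le C\kappa\sqrt W+C\sum_{l>t}\bar E[w_lD_l^2]\le C\kappa\sqrt W+CS\sum_{l>t}e_l .$$

As $\kappa\sqrt W\le\kappa^2/\beta+\beta W$, we obtain $e_t\le C\sum_{l>t}e_l+C(\kappa^2/\beta+\beta W)$. Backward induction gives

$$e\le C_3(\kappa^2/\beta+\beta W),\tag{B.1}$$

where $C_3$ does not depend on $\beta$.

*Step 2.* We have $w_T^2\le\sum_t(h+\hat\Delta_t)^{-2}$. If $\Delta_t\le8h$ or $\hat\Delta_t\ge\Delta_t/2$, then $(h+\hat\Delta_t)^{-2}\le81(h+\Delta_t)^{-2}$.

In the remaining case,

$$4h<\Delta_t-\hat\Delta_t\le2(D_t+\sqrt\kappa),$$

because order statistics are 1-Lipschitz in the supremum norm. Thus $D_t\ge h$, and $(h+\hat\Delta_t)^{-2}\le w_t/h\le w_tD_t^2/h^3$. By (A.1),

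$$W\le81\sum_tE(h+\Delta_t)^{-2}+Se/h^3 .$$

Choose $c_1=1/(2C_3S)$, so that $\beta=h^3/(2C_3S)$. Substituting in (B.1) and moving $e/2$ to the left side gives

$$e\le C\Big\{\kappa^2/h^3+h^3\sum_tE(h+\Delta_t)^{-2}\Big\}.\tag{B.2}$$

*Step 3.* Let $x$ be the loss in $U_t^o$ from the greedy treatment at $H_t$. If $0<x\le4h$, then $\Delta_t\le4h$.

Suppose that $x>4h$. The greedy treatment exceeds an optimal one by at least $\hat\Delta_t$ in fitted effect, so $x+\hat\Delta_t\le2(D_t+h)$. It follows that $D_t\ge(x+\hat\Delta_t)/4$ and

$$w_tD_t^2\ge\frac{(x+\hat\Delta_t)^2}{16(h+\hat\Delta_t)}\ge\frac x{16}.$$

The returned iterate is uniformly chosen, so

$$E\,R_t(\hat\pi_t^W)\le C_0(4h)^{1+\alpha}+16Se_t.\tag{B.3}$$

Finally, $E(h+\Delta_t)^{-2}=\int_0^\infty2(h+y)^{-3}P(\Delta_t\le y)\,dy$. By (A4), this is at most $Ch^{\alpha-2}$ if $\alpha<2$ and at most $C$ if $\alpha>2$. In the first case $\kappa^2/h^3=h^{1+\alpha}$. In the second, $\kappa^2/h^3=h^3=\kappa\ge h^{1+\alpha}$. The result follows from (B.2), (B.3) and Lemma 1. □

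## APPENDIX C: PROOF OF THEOREM 2

The hypotheses imply $4\sqrt\kappa\le h\le4\rho\le4$. Hence $m\le C\zeta\rho^2/h^2$ and

$$mL/(nh)\le C\zeta\kappa^2/h^3\le Ch^{1+\alpha}.\tag{C.1}$$

Fix $t$, condition on folds $0,t+1,\dots,T$, and assume that $\mathcal E$ holds. Note that (A4) implies (A4′).

*Step 1: the population criterion.* Let $B^o$ be the set of optimal treatments at $H_t$. Let $x_\theta$ be the loss in $U_t^o$ averaged over the treatments in $B_\theta$, and define

$$\psi_\theta=G(U_t^o,B^o)-G(U_t^o,B_\theta)=x_\theta+h(|B^o|-|B_\theta|).$$

Let $\Omega=\{\Delta_t^+\le2S^2h\}$, so that $P(\Omega)\le Ch^\alpha$. There are three cases to consider when $B_\theta\ne B^o$.

- Off $\Omega$, if $B_\theta\subsetneq B^o$, then $x_\theta=0$ and $\psi_\theta\ge h$.
- Off $\Omega$, if $B_\theta\not\subset B^o$, then $x_\theta\ge\Delta_t^+/S>2Sh$, and so $\psi_\theta\ge x_\theta/2\ge h$.
- On $\Omega$, we have $\psi_\theta\ge x_\theta-Sh$.

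Consequently $\Lambda_\theta=E\psi_\theta+(S+1)hP(\Omega)$ satisfies

$$Ex_\theta\le2\Lambda_\theta,\qquad P(B_\theta\ne B^o)\le\Lambda_\theta/h.\tag{C.2}$$

Adding a greedy treatment to a set that omits it strictly increases the fitted value of $G$. Thus $B_\theta$ contains the greedy treatment, and the greedy rule of $\theta$ has $R_t\le S\,Ex_\theta\le2S\Lambda_\theta$.

*Step 2: a good candidate.* Draw $v_1,\dots,v_m$ independently from a distribution on $\mathcal V$ with mean $(\theta_t^o-\tilde\theta_t)/\rho$. Let $\theta\in\mathcal N_t$ be the resulting point. Given $H_t$, we have $ED_t^2\le S\rho^2/m\le Sh^2$, and Hoeffding's inequality gives $P(D_t\ge z)\le2S\exp\{-mz^2/(2\rho^2)\}$.

Since $B_\theta$ maximizes the fitted criterion,

$$\psi_\theta\le2(D_t+\sqrt\kappa)\le2D_t+h/2 .$$

In particular, $\psi_\theta\ge h$ implies $\psi_\theta\le4D_t$.

Put $y=\Delta_t^+/(2S)$ if $\Omega$ fails and $|B^o|=1$, and put $y=h$ otherwise. By Step 1, off $\Omega$ either $\psi_\theta=0$ or $\psi_\theta\ge y\ge h$. Hence

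$$\psi_\theta\le h1_\Omega+4D_t1\{D_t\ge y/4\}.$$

Apply the Cauchy–Schwarz inequality given $H_t$, and then average over $H_t$. This yields

$$E\psi_\theta\le Ch\Big[P(\Omega)+E\exp\Big\{-\frac{(\Delta_t^+)^2}{256S^2h^2}\Big\}+P(|B^o|>1)\exp(-\alpha\zeta)\Big].$$

The first two terms in the brackets are at most $Ch^\alpha$, by (A4′) and integration by parts. The third is zero under (A4), and is at most $n^{-\alpha}\le h^\alpha$ when $\zeta=\log n$. Therefore some $\bar\theta\in\mathcal N_t$ has $\Lambda_{\bar\theta}\le Ch^{1+\alpha}$.

*Step 3: selection.* Let $Z_\theta=G(\Gamma_t,B^o)-G(\Gamma_t,B_\theta)$. Since $E[\Gamma_t(a)|H_t]=Q_t^{\hat{\boldsymbol\pi}^S}(H_t,a)$, Lemma 1 gives

$$|EZ_\theta-E\psi_\theta|\le C\sum_{l>t}R_l(\hat\pi_l^S).$$

Also $|Z_\theta|\le C1\{B_\theta\ne B^o\}$, so $EZ_\theta^2\le C\Lambda_\theta/h$ by (C.2). Apply Bernstein's inequality and a union bound over at most $(2J)^m$ candidates. With probability at least $1-n^{-(1+\alpha)}$,

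$$|(\mathbb P_t-E)Z_\theta|\le\Lambda_\theta/2+CmL/(nh)\qquad\text{for all }\theta\in\mathcal N_t .$$

On this event, the inequality $\mathbb P_tZ_{\hat\theta_t}\le\mathbb P_tZ_{\bar\theta}$ implies

$$\Lambda_{\hat\theta_t}\le3\Lambda_{\bar\theta}+CmL/(nh)+C\sum_{l>t}R_l(\hat\pi_l^S).$$

By (C.1) and the first two steps, $R_t(\hat\pi_t^S)\le Ch^{1+\alpha}+C\sum_{l>t}R_l(\hat\pi_l^S)$. Backward induction and Lemma 1 bound the regret by $Ch^{1+\alpha}$. The exceptional event has probability at most $(T+1)n^{-(1+\alpha)}\le Ch^{1+\alpha}$. □

## APPENDIX D: PROOF OF THEOREM 3

We construct a small group of patients with weak treatment effects of arbitrary signs. Each feature that generates these effects has many copies. The copies agree within the small group and are independent outside it, which ensures (A2). The other patients cannot reveal which copies are active. The following lemma keeps the weak effects away from zero, as the margin condition requires.

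**LEMMA 3.** *There is an absolute constant $K\ge1$ with the following property. For each $k\ge1$ there are $N\in[k,Kk]$ and $\mathbf B\in\{-1,1\}^{k\times N}$ such that, for every $\sigma\in\{-1,1\}^k$, some $z\in\{-1,1\}^N$ satisfies*

$$\sqrt k\le\sigma_i(\mathbf Bz)_i\le K\sqrt k,\qquad i=1,\dots,k.$$

*For $k=1$ one can take $N=1$.*

**PROOF.** For $k=1$, take $\mathbf B=1$. Otherwise we begin with a standard embedding argument of the type introduced by Kashin (1977). Let $\mathbf B_0$ be a $k\times N_0$ matrix of independent random signs, where $N_0=K_1k$ and $K_1\ge5$ is an integer.

For a unit vector $y$, the entries of $\mathbf B_0^{\mathsf T}y$ are independent and uniformly sub-Gaussian. By Khintchine's inequality, their mean absolute value lies in $[3^{-1/2},1]$. Hence $\|\mathbf B_0^{\mathsf T}y\|_1/N_0\in[1/2,3/2]$ except with probability $2\exp(-cN_0)$, for an absolute $c>0$.

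For large $K_1$, some realization has this property on a $1/6$-net of the unit sphere with at most $13^k$ points. The maximum of $\|\mathbf B_0^{\mathsf T}y\|_1/N_0$ on the sphere is then at most $9/5$, and its minimum is at least $1/2-3/10=1/5$.

The function $y\mapsto\|\mathbf B_0^{\mathsf T}y\|_1$ is the support function of $\mathbf B_0[-1,1]^{N_0}$. This convex set therefore contains the Euclidean ball of radius $N_0/5\ge k$. So for each $\sigma$ there is $v\in[-1,1]^{N_0}$ with $\mathbf B_0v=\sqrt k\,\sigma$.

We now round $v$, using two published results.

- Spencer (1985): there is an absolute $K_2$ such that every $N_0\times N_0$ matrix $\mathbf M$ with entries in $[-1,1]$ admits a sign vector $x$ with $\|\mathbf Mx\|_\infty\le K_2\sqrt{N_0}$.
- Lovász, Spencer and Vesztergombi (1986): suppose every column submatrix of $\mathbf M$ admits a sign vector whose image has supremum norm at most $d$. Then every $f\in[0,1]^{N_0}$ has a rounding $f'\in\{0,1\}^{N_0}$ with $\|\mathbf M(f-f')\|_\infty\le d$.

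After padding with zeros, the first result applies to every column submatrix of $\mathbf B_0$. Take an integer $K_3\ge K_2\sqrt{K_1}+1$. Rounding $K_3v$ gives an integer vector $z_0\in[-K_3,K_3]^{N_0}$ with

$$\sqrt k\le\sigma_i(\mathbf B_0z_0)_i\le2K_3\sqrt k .$$

Let $\mathbf B$ repeat each column of $\mathbf B_0$ exactly $2K_3$ times. Each entry of $2z_0$ is a sum of $2K_3$ signs, so $\mathbf Bz=2\mathbf B_0z_0$ for some sign vector $z$. The lemma holds with $K=2K_1K_3$. □

**PROOF OF THEOREM 3.**

*Step 1: parameters.* Put $F=J/s^2\ge n^\gamma$. Since $s^2\le n$, we have $\gamma L/(1+\gamma)\le\log F\le L$. Let

$$\ell=\lfloor\tfrac13\log_2F\rfloor,\qquad M=\lfloor sF^{2/3}\rfloor,\qquad\mu=\lambda_0\sqrt{\gamma/\{54(1+\gamma)\}}.$$

For small $c_0$ we have $\ell\asymp L$, $\ell\ge32$, $s\mu\le1/16$ and

$$s\exp(18n\mu^2)/M\le2F^{-1/3}\le1/20.\tag{D.1}$$

Let $x=(s\lambda_0/r_n)^2$, which lies in $[1,s]$, and let $k=\max\{1,\lfloor x/(2K)\rfloor\}$. Take $N$ and $\mathbf B$ from Lemma 3. Then $N\le s-1$. Put

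$$q=\lfloor(s-1)/N\rfloor,\qquad h=\mu q\sqrt k .$$

Since $k\asymp x$ and $q\asymp s/k$, we have $h\asymp r_n$. The inequality $r_n^{4+\alpha}\le\kappa^2$ gives $nr_n^{2+\alpha}\le Lx$. Hence

$$nh^{2+\alpha}\le Ck\ell.\tag{D.2}$$

Let $\mathbf B'$ repeat each column of $\mathbf B$ exactly $q$ times. Finally, let $\epsilon=c_2h^\alpha$, where $c_2\le1/2$ is chosen below.

*Step 2: the distributions.* One coordinate of $O_1$ is labeled $0$. Others are labeled by triples

$$(j,u,v)\in\{1,\dots,qN\}\times\{-1,1\}^\ell\times\{1,\dots,M\}.$$

This uses at most $1+(s-1)2^\ell M\le J$ coordinates. There are two kinds of patient.

- With probability $1-\epsilon$ the patient is *common*. Coordinate 0 equals one, and all other coordinates are independent random signs.
- With probability $\epsilon$ the patient is *rare*, with a type $(i,b)$ uniform on $\{1,\dots,k\}\times\{1,\dots,\ell\}$. Coordinate $(j,u,v)$ equals $\mathbf B'_{ij}u_b$, and all remaining coordinates are zero.

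For $t\ge2$, the vector $O_t$ is independent of the past and has the distribution of a common patient's $O_1$.

Let $\sigma\in\{-1,1\}^{k\times\ell}$. Applying Lemma 3 to each column of $\sigma$ gives $z^{(1)},\dots,z^{(\ell)}\in\{-1,1\}^{qN}$ with

$$h\le\sigma_{ib}\,\mu\,(\mathbf B'z^{(b)})_i\le Kh.\tag{D.3}$$

Set $u(j)=(z_j^{(1)},\dots,z_j^{(\ell)})$. For $\mathbf v\in\{1,\dots,M\}^{qN}$, let $\theta=\theta_{\sigma,\mathbf v}$ have entry $1/8$ at coordinate 0, entry $\mu$ at each coordinate $(j,u(j),v_j)$, and zeros elsewhere. It has at most $s$ nonzero entries.

For a rare patient of type $(i,b)$, we have $O_1^{\mathsf T}\theta=\mu(\mathbf B'z^{(b)})_i$. This does not depend on $\mathbf v$, and its absolute value is at most $s\mu\le1/16$. In particular $h\le1/16$. For a common patient, $O_1^{\mathsf T}\theta\in[1/16,3/16]$.

Given the covariates and treatments, let $Y$ be Bernoulli with mean

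$$\frac12+A_1O_1^{\mathsf T}\theta+\frac1{4T}\sum_{t\ge2}A_t\ \in\ \Big[\frac1{16},\frac{15}{16}\Big].$$

Then $U_1^o=A_1O_1^{\mathsf T}\theta$, and $U_t^o=A_t/(4T)$ for $t\ge2$. These effects are exactly linear, and each Gram matrix dominates $I/2$.

At stage 1, the gap is at least $2h$ for rare patients and at least $1/8$ for common patients. At later stages it equals $1/(2T)$. Since $\epsilon\le h^\alpha$ and $C_0\ge(8T)^\alpha$, assumption (A4) holds. All these distributions therefore belong to $\mathcal P$, and they share one covariate distribution.

*Step 3: the common patients carry little information.* Let $\mathbf P_\sigma$ be the distribution of the whole sample when $\mathbf v$ is drawn uniformly. Let $\mathbf P_\sigma^0$ be the product distribution obtained by replacing $O_1^{\mathsf T}\theta$ with $1/8$ for common patients. It does not depend on $\mathbf v$.

Let $y_0$ be a common patient's conditional mean outcome under $\mathbf P^0_\sigma$; it depends only on the treatments. Put $\xi_{\mathbf v}=O_1^{\mathsf T}\theta_{\sigma,\mathbf v}-1/8$. Given $\mathbf v$, the likelihood ratio for one patient is

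$$1+1\{\text{common}\}\,A_1\xi_{\mathbf v}\,\frac{Y-y_0}{y_0(1-y_0)}.$$

We have $1/\{y_0(1-y_0)\}\le18$. Among common patients, $E[\xi_{\mathbf v}\xi_{\mathbf v'}]=\mu^2\,\#\{j:v_j=v_j'\}$. With $\mathbf v,\mathbf v'$ independent and uniform, it follows that

$$1+\chi^2(\mathbf P_\sigma,\mathbf P_\sigma^0)\le E\exp\big(18n\mu^2\,\#\{j:v_j=v'_j\}\big)\le\Big(1+\frac{\exp(18n\mu^2)}M\Big)^{s}.$$

By (D.1), $\chi^2\le\exp(1/20)-1<1/16$. Thus the total variation distance between $\mathbf P_\sigma$ and $\mathbf P_\sigma^0$ is at most $1/8$.

*Step 4: the rare patients are too few.* Put $d=k\ell\ge32$. By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there is a set $\mathcal C$ of at least $2^{d/8}$ sign patterns with pairwise Hamming distances at least $d/8$.

By (D.3) and (D.2), any two patterns satisfy

$$\mathrm{KL}(\mathbf P_\sigma^0,\mathbf P_{\sigma'}^0)\le18n\epsilon(2Kh)^2\le Cc_2d .$$

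Choose $c_2$ so that this is at most $(d\log2)/32$. By Fano's inequality, every estimator of a uniformly drawn $\sigma\in\mathcal C$ errs under $\mathbf P_\sigma^0$ with probability at least

$$1-\frac{(d/32+1)\log2}{(d/8)\log2}\ge\frac12 .$$

By Step 3, it errs under $\mathbf P_\sigma$ with probability at least $3/8$.

Given $\hat{\boldsymbol\pi}$, estimate $\sigma$ by the element of $\mathcal C$ nearest to the treatments that $\hat\pi_1$ assigns to the $d$ rare types. If this estimate is wrong, then $\hat\pi_1$ mistreats at least $d/16$ types, and so $R_1(\hat\pi_1)\ge2h\epsilon/16$. By Lemma 1, the expected regret averaged over $(\sigma,\mathbf v)$ is at least $3h\epsilon/64\ge c\,r_n^{1+\alpha}$. □

## APPENDIX E: PROOF OF THEOREM 4

Let $\bar r=\min\{s\lambda_0,\kappa^{1/(2+\alpha)}\}$, which is at least $\lambda_0$. Put

$$q=\min\{s-1,\lfloor\bar r/\lambda_0\rfloor\},\qquad k=\lfloor(s-1)/q\rfloor,\qquad h=q\lambda_0,\qquad\epsilon=h^\alpha/8 .$$

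For small $c_0$ we have $\bar r/2\le h\le\bar r\le s\lambda_0\le1/16$. Also $k/q\ge s/(4q^2)=\kappa/(4h^2)\ge h^\alpha/4$, which gives

$$\epsilon h/k\le\lambda_0/2.\tag{E.1}$$

Label the coordinates of $X$ by $0,\dots,J-1$, and choose $k$ disjoint blocks of $q$ coordinates, none containing coordinate 0. Let $\theta^o$ equal $1/8$ at coordinate 0, $\lambda_0$ on the blocks and zero elsewhere.

With probability $1-\epsilon$, the coordinates of $X$ are independent random signs. Otherwise the patient is rare: choose a block and a sign $\xi$ uniformly, and let $X$ equal $\xi$ on that block, $-4h\xi$ at coordinate 0 and zero elsewhere. For a rare patient, $X^{\mathsf T}\theta^o=\xi h/2$.

Let $Y$ equal $1/2+AX^{\mathsf T}\theta^o$ plus independent noise, uniform on $\{-1/4,1/4\}$. The gap is $h$ for rare patients and at least $1/8$ for the others. Also $E[XX^{\mathsf T}]\succeq(1-\epsilon)I$. Hence this distribution belongs to $\mathcal P$.

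Consider all products of two of the variables $Y$, $1$, $X_j$ and $AX_j$. By Hoeffding's inequality, their sample means are all within $3\lambda_0$ of their expectations, except with probability $2(2J+2)^2J^{-9/2}\le1/J$. We work on this event and fix $\lambda\ge20\lambda_0$.

First minimize (5.1) using only the intercept and $AX_0$. The population covariance of $Y$ and $AX_0$ is $(1-\epsilon)/8-2\epsilon h^2\in[1/10,1/8]$, and the variance of $AX_0$ lies in $[7/8,1]$. The fitted slope $\hat a$ is the sample covariance, soft-thresholded at $\lambda/2$ and divided by the sample variance. For small $c_0$, it follows that $\hat a\in[0,1/2]$ and that the fitted intercept $\hat\beta_0$ lies in $[0,1]$.

Hold $(\hat\beta_0,\hat a)$ fixed, and consider $E[\phi\,(Y-\hat\beta_0-\hat aAX_0)]$ for an omitted feature $\phi$. This is zero when $\phi=X_j$, and also when $\phi=AX_j$ with $j\ne0$ outside the blocks. For $\phi=AX_j$ with $j$ in a block, it equals

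$$(1-\epsilon)\lambda_0+(\epsilon/k)(h/2+4h\hat a),$$

which lies in $[0,2.25\lambda_0]$ by (E.1). Each sample version differs from its expectation by at most $7.5\lambda_0$. Thus every omitted feature satisfies

$$|\mathbb P_n\,\phi\,(Y-\hat\beta_0-\hat aAX_0)|<10\lambda_0\le\lambda/2 .$$

By the Karush–Kuhn–Tucker conditions, the restricted fit minimizes (5.1). All minimizers have the same residuals, so the strict inequality forces each of them to vanish on the omitted features. The fitted treatment effect is therefore $\hat aAX_0$.

If $\hat a>0$, every rare patient receives $-\xi$, although $\xi$ is optimal. If $\hat a=0$, everyone receives the same treatment, which is wrong for half of the rare patients. In either case the regret is at least $\epsilon h/2\ge c\,\bar r^{1+\alpha}$. □
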